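# Plausibility Measures: The Price of Associativity

Claude

*Autonomous unpublished manuscript*

## Abstract

The axioms for plausibility measures yield a partial sum and a partial product, each associative only in a limited sense. Friedman and Halpern asked whether the sum is associative in Fine's framework of qualitative probability. We give a five-world counterexample, and then measure how well a failure of associativity can be hidden. There are qualitative probabilities on at most $n$ worlds whose sum has no total commutative and associative extension, although no calculation with fewer than $2^{2^{\Omega(n)}}$ summands reveals this; $2^{2^{O(n)}}$ summands always suffice. Given the ordering of all events, deciding whether such an extension exists is PSPACE-complete. The same holds if the extension must be monotonic on a partially ordered domain. For the product, the existence of a total associative extension (not required to be monotonic or commutative) is undecidable. This is so even for finite spaces in which every conditional measure is a probability measure and the partial product is strictly increasing.

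## 1 INTRODUCTION

Anyone who calculates with probabilities regroups sums and products without noticing. A user of some other representation of uncertainty would like to do the same. Friedman and Halpern [1995] study what this takes in the general setting of plausibility measures. Their Theorems 3.2 and 3.7 derive a sum $\oplus$ and a product $\otimes$ from simple axioms. Both operations are partial, and associativity is guaranteed only for values that come from pairwise disjoint events, or from a single chain of events. It is natural to hope that a few more axioms would give total associative operations. We show how far this is from being true.

For the sum, we work with qualitative probabilities, which are totally ordered and satisfy a stronger axiom than decomposability. Fine [1973, p. 22] claimed that the sum is associative in this setting. Friedman and Halpern observed that his argument fails, and left the claim open. We refute it with five worlds.

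More importantly, adding the associative law as an axiom does not yield a total operation. Neither does adding its analogues for any number of summands short of doubly exponential in the number of worlds, and this bound is tight up to a constant in the top exponent. Recognizing the explicitly given qualitative probabilities that have a total commutative and associative sum is PSPACE-complete. By contrast, recognizing those that agree with a probability measure is a linear program.

For the product, Halpern [1999] constructed a finite space that satisfies the assumptions of Cox [1946] but has no associative function that determines conditioning. We show that no algorithm recognizes the spaces that have one. Here, as in Halpern's lemma, associativity is the only law demanded of the function.

Section 2 gives the definitions. Section 3 treats the sum and Section 4 the product. We compare our results with earlier work in Section 5 and discuss their scope in Section 6.

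## 2 PLAUSIBILITY MEASURES

Throughout, $W$ is a finite set of worlds. A *plausibility measure* Pl maps subsets of $W$ into a partially ordered set $D$ with least element $\bot$ and greatest element $\top$. It is monotonic under inclusion, with $\mathrm{Pl}(\emptyset)=\bot$ and $\mathrm{Pl}(W)=\top$. We take $D$ to be the range of Pl. We need two axioms.

**DECOMP.** For $A\cap B=A'\cap B'=\emptyset$, the inequalities $\mathrm{Pl}(A)\le \mathrm{Pl}(A')$ and $\mathrm{Pl}(B)\le \mathrm{Pl}(B')$ imply $\mathrm{Pl}(A\cup B)\le \mathrm{Pl}(A'\cup B')$.

**DU.** For $C$ disjoint from $A\cup B$, we have $\mathrm{Pl}(A)\le \mathrm{Pl}(B)$ iff $\mathrm{Pl}(A\cup C)\le \mathrm{Pl}(B\cup C)$.

A measure satisfying DECOMP is *decomposable*. For such a measure, the equation

$$\mathrm{Pl}(A)\oplus \mathrm{Pl}(B)=\mathrm{Pl}(A\cup B)\qquad(A\cap B=\emptyset)\tag{1}$$

defines a partial operation on $D$. Friedman and Halpern call it *associative* if $(d_1\oplus d_2)\oplus d_3=d_1\oplus(d_2\oplus d_3)$ whenever both sides are defined. A *qualitative probability* is a totally ordered plausibility measure with $\bot\neq\top$ that satisfies DU. On finite sets, this is Fine's framework.

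**Definition 2.1:** A *sum* for Pl is a total, commutative, associative operation $\oplus$ on a set $D'\supseteq D$ that satisfies (1). It is an *ordered sum* if, in addition, $D'$ has a partial order that restricts to the given order on $D$, with least element $\bot$ and greatest element $\top$, such that $\oplus$ is monotonic, $d\oplus\bot=d$, and $d\oplus\top=\top$. ■

An ordered sum is what Theorem 3.5 of [Friedman and Halpern 1995] provides when only the plausibilities of single worlds are prescribed.

A conditional plausibility measure has values $\mathrm{Pl}(A|C)$ for nonempty $C$. We use only a very well-behaved kind.

**Definition 2.2:** A *Cox space* assigns to each nonempty $C\subseteq W$ a rational-valued probability measure $\mathrm{Pl}(\cdot|C)$ with support $C$, subject to the following axiom.

**INC.** Let $A\subseteq B\subseteq C$ and $A'\subseteq B'\subseteq C'$ be nonempty. If $\mathrm{Pl}(A|B)\le \mathrm{Pl}(A'|B')$ and $\mathrm{Pl}(B|C)\le \mathrm{Pl}(B'|C')$, then $\mathrm{Pl}(A|C)\le \mathrm{Pl}(A'|C')$. The conclusion is strict if either hypothesis is.

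A *product* for the space is a total associative operation $\otimes$, on a set containing its values, such that $\mathrm{Pl}(A|C)=\mathrm{Pl}(A|B)\otimes \mathrm{Pl}(B|C)$ whenever $A\subseteq B\subseteq C$ and $B\ne\emptyset$. ■

Cox spaces satisfy the axioms C1–C3 and DECOMP$_c$ of Friedman and Halpern, with ordinary addition as $\oplus$. They also satisfy Cox's two functional assumptions, with $1-x$ as the rule for complements.

## 3 DECOMPOSITION

### 3.1 FINE'S CLAIM

We identify sets with their indicator vectors, call the elements of $\{-1,0,1\}^W$ *cube vectors*, and order tuples of weights lexicographically. Our qualitative probabilities are all obtained by breaking the ties of a weight function.

**Lemma 3.1:** *Let $p$ be a linear map from $\mathbb Z^W$ to tuples of integers, and let $K$ be the set of cube vectors in its kernel. Let $\psi$ map $K$ to tuples of integers, with $\psi(u+v)=\psi(u)+\psi(v)$ whenever $u,v,u+v\in K$. Suppose that each world $w$ has $p(w)>0$, or else $p(w)=0$ and $\psi(w)>0$. Then*

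$$\mathrm{Pl}(A)\le \mathrm{Pl}(B)\iff p(B-A)>0,\ \text{ or }\ p(B-A)=0\text{ and }\psi(B-A)\ge0$$

*defines a decomposable qualitative probability.*

**Proof:** Call a cube vector favorable if it meets the condition imposed on $B-A$. Since $\psi(-v)=-\psi(v)$, one of $v$ and $-v$ is favorable. A cube vector that is the sum of two favorable vectors is favorable, which gives transitivity and DECOMP. DU holds because only $B-A$ matters. The condition on single worlds makes Pl strictly increasing under inclusion. ■

**Example 3.2:** Give the worlds $a,b,c,d,e$ the weights $1,2,5,6,10$. Then

$$p(v)=(v_a+2v_b+v_d)+5(v_c+2v_e+v_d).$$

A cube vector lies in $K$ only if both brackets vanish. The nonzero elements of $K$ are therefore, up to sign, the four differences

$$d-ac,\qquad ad-bc,\qquad cd-ae,\qquad acd-be,$$

where $ac$ abbreviates $\{a,c\}$. Each has $v_d=\pm1$, so no two of them add up to a third. We may thus let $\psi$ be $1$ on the first and $0$ on the others. Put $d_1=\mathrm{Pl}(d)$, $d_2=\mathrm{Pl}(a)$, and $d_3=\mathrm{Pl}(cd)=\mathrm{Pl}(ae)$. Then

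$$(d_1\oplus d_2)\oplus d_3=\mathrm{Pl}(bc)\oplus \mathrm{Pl}(ae)=\mathrm{Pl}(abce),$$
$$d_1\oplus(d_2\oplus d_3)=\mathrm{Pl}(d)\oplus \mathrm{Pl}(be)=\mathrm{Pl}(bde).$$

These values differ, since $bde-abce=d-ac$. ■

So associativity fails in Fine's framework. The four comparisons are those of Kraft, Pratt, and Seidenberg [1959], with three of them turned into ties. Five worlds are necessary, since those authors show that a qualitative probability on at most four worlds agrees with a probability measure.

### 3.2 OBSTRUCTIONS

To say how well a failure can be hidden, we need to say what counts as a calculation.

**Definition 3.3:** A *bag* is a nonempty finite multiset of elements of $D$. A *regrouping* replaces two members $\mathrm{Pl}(A),\mathrm{Pl}(B)$, where $A\cap B=\emptyset$, by $\mathrm{Pl}(A\cup B)$, or does the reverse. A *weakening* replaces a member by a smaller value. An *obstruction* is a sequence of such steps from $\{d\}$ to $\{d'\}$, where $d'\not\le d$. It is *exact* if it uses no weakening. Its *width* is the size of its largest bag. ■

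**Proposition 3.4:** *Pl has a sum iff it has no exact obstruction. It has an ordered sum iff it has no obstruction.*

**Proof:** Regrouping preserves the total of a bag under any sum, and weakening cannot increase it under an ordered sum. Conversely, bags modulo regrouping form a commutative semigroup under union, in which $D$ embeds if there is no exact obstruction.

For the ordered case, write $X\to Y$ if steps lead from $X$ to $Y$. Note that $\{\bot\}$ is an identity modulo regrouping, and that $X\to\{\bot\}$ for every $X$. Put $X\succeq Y$ if $X\to Y$ or $X\to\{\top\}$. This is a preorder compatible with union, with least element $\{\bot\}$ and greatest element $\{\top\}$. If there is no obstruction, it agrees with the order of $D$ on singletons. Its quotient is an ordered sum. ■

**Theorem 3.5:** *There are constants $c,C>0$ such that the following hold for all large $n$.*

*(a) A plausibility measure on $n$ worlds that has an obstruction has one of width at most $2^{2^{Cn}}$. The same is true of exact obstructions.*

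*(b) Some qualitative probability on at most $n$ worlds has an exact obstruction, but no obstruction of width less than $2^{2^{cn}}$.*

In particular, the partial operation in (b) is associative. Indeed, any two defined ways of adding the same values agree when there are fewer than $2^{2^{cn}}$ summands. Nevertheless, there is no sum.

**Theorem 3.6:** *Given the ordering of all subsets of $W$, it is PSPACE-complete to decide whether a qualitative probability has a sum. It is also PSPACE-complete to decide whether it has an ordered sum.*

For the proofs we replace bags by multisets of worlds. A *move* takes $\omega\in\mathbb N^W$ to $\omega-A+B$, where $A\le\omega$ coordinatewise and $\mathrm{Pl}(B)\le \mathrm{Pl}(A)$. It is *exact* if $\mathrm{Pl}(B)=\mathrm{Pl}(A)$.

An obstruction of width $k$ gives moves from a set $A$ to a set $B$ with $\mathrm{Pl}(B)\not\le \mathrm{Pl}(A)$, through vectors with entries at most $k$. To see this, represent each member of a bag by a set, and change representatives as needed before each regrouping. Conversely, such moves give an obstruction of width at most $1+\max\|\omega\|_1$. Here we represent $\omega$ by $\bot$ together with $\omega(w)$ copies of each $\mathrm{Pl}(\{w\})$, and perform a move by merging, weakening, and splitting. Both translations preserve exactness.

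**Proof of the upper bounds:** Künnemann et al. [2023] show that if a target can be covered in a $d$-dimensional vector addition system with states, in an instance of unary size $S$, then it can be covered by a run of length $S^{2^{O(d)}}$. Perform each move as a subtraction followed by an addition, through a state of its own. This gives a system with $d=n$ and $S=2^{O(n)}$. Covering $B$ is enough, since deleting a world is a move. This proves Theorem 3.5(a) for obstructions.

For exact obstructions we use Hermann's bound, as proved in [Mayr and Meyer 1982]: if $f$ lies in the ideal generated by $f_1,\dots,f_l\in\mathbb Q[X_1,\dots,X_n]$, each of degree at most $n$, then $f=\sum g_if_i$ with $\deg g_i\le\deg f+(ln)^{2^n}$. Let the $f_i$ be the at most $4^n$ binomials $X^E-X^F$ with $\mathrm{Pl}(E)=\mathrm{Pl}(F)$. If exact moves connect $A$ and $B$, then $X^A-X^B$ lies in this ideal. It is therefore a linear combination of differences $X^\omega-X^{\omega'}$, each coming from an exact move between vectors of size $2^{2^{O(n)}}$. Summing coefficients over the component of $A$ in the graph of these moves shows that it contains $B$.

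In either case we can guess the moves one at a time in space $2^{O(n)}$. The input has size at least $2^n$, so both problems are in PSPACE by Savitch's theorem. ■

The rest of this section proves the lower bounds. We first build a counter machine, and then encode its transitions as ties. The encoding faces two difficulties. Every pair of events must be comparable, which creates many unintended moves. Moreover, the set $W$ contains both sides of every tie, so transitions can be started out of turn.

### 3.3 A MACHINE THAT COUNTS

Our machine uses the nested loops of Lipton [1976], made reversible as in [Mayr and Meyer 1982]. We give the details because we need a conservation property, part (b) of Lemma 3.7 below.

Fix $k\ge1$ and put $e_i=2^{2^i}$. Counters come in pairs $(y,\bar y)$. Each *level* $i<k$ has two pairs $(y_i,\bar y_i)$ and $(z_i,\bar z_i)$, and level $k$ has three pairs. There is one further counter $b$. Level $i$ is *at rest* if each of its pairs has the value $(0,e_i)$.

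A machine is a graph of states whose edges are labeled with counter changes in $\{-1,0,1\}$. An edge may be traversed forward, adding its label, or backward, subtracting it. In a *walk*, all counters must stay nonnegative. In a *$j$-walk*, this is required only of the levels below $j$. We write $y{\uparrow}$ for the label that moves one unit from $\bar y$ to $y$, and $y{\downarrow}$ for its negative.

For a label $\delta$ that involves no level below $i$, we define a gadget $L_i(\delta)$ with two ends, an entry and an exit. Each use of a gadget is a fresh copy.

- $L_0(\delta)$ consists of two consecutive edges labeled $\delta$.
- For a pair of level $i$, the test $Z(y)$ is $L_i(-\bar y)$ followed by $L_i(+\bar y)$. The test $Z(\bar y)$ is defined symmetrically.
- The loop $R_y(G)$ has two inner states $q_1,q_2$. The entry is joined to $q_1$ by $Z(y)$, then $q_1$ to $q_2$ by $Z(\bar y)$, and $q_2$ to the exit by $Z(y)$. At $q_1$ there is a cycle consisting of $y{\uparrow}$ followed by $G$. At $q_2$ there is a loop labeled $y{\downarrow}$.
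- $L_{i+1}(\delta)=R_{y_i}(R_{z_i}(\delta))$.

Let $\Pi$ be a deterministic three-counter program, with instructions "increment" and "branch if zero, else decrement". It starts with zero counters, and *accepts* if it reaches its final state, which has no instruction, with zero counters. We implement it on the pairs of level $k$, using $y{\uparrow}$, $y{\downarrow}$, and $Z(y)$.

Let $\delta_i$ add one to each barred counter of level $i$, and let a *chain* be $L_0(\delta_0),\dots,L_k(\delta_k)$ in series. The machine $M$ is a ring. One chain leads from a state $s$ to the initial state of $\Pi$. A second leads from a state $s'$ to the final state of $\Pi$. An edge from $s'$ to $s$ increments $b$. The size of $M$ is $|\Pi|\cdot2^{O(k)}$.

Call a $j$-walk *closed* if it starts and finishes at $s$ with all counters of levels below $j$ equal to zero.

**Lemma 3.7:** *(a) If $\Pi$ accepts with counters bounded by $e_k$, then some walk leads from $s$ with zero counters to $s$ with $b=1$ and all other counters zero.*

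*(b) For $j\le k$, a closed $j$-walk has no net effect on $y+\bar y$, for each pair of level $j$.*

*(c) If a closed $(k+1)$-walk has a nonzero net effect on $b$, then $\Pi$ accepts, and a barred counter of level $k$ reaches $e_k$ along the way.*

**Proof:** We first show the following by induction on $i$.

$(*)$ An $i$-walk in $L_i(\delta)$ that starts at an end with the lower levels at rest, and finishes at an end, has effect $e_i\delta$ if it crosses forward, $-e_i\delta$ if it crosses backward, and $0$ otherwise. There is a forward crossing during which the remaining counters change only by successive additions of $\delta$.

This is clear for $i=0$. Assume it for $i$, and consider $(i+1)$-walks starting with the levels below $i$ at rest and $y+\bar y=e_i$. A walk between ends of $Z(y)$ has no effect. At the middle state of the test, $\bar y$ has dropped by $e_i$, so the test can be crossed exactly when $y=0$.

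Now suppose that crossing $G$ has effect $\gamma$, not involving $y,\bar y$, or lower levels. In $R_y(G)$, the effect on the other counters, measured from the entry, is $y\gamma$ at $q_1$, and $e_i\gamma$ at $q_2$ and at the exit. The three tests preserve this invariant in both directions, and ensure that $y=0$ at both ends. Counting $y$ up and then down crosses the loop. Applying this twice gives the effect $e_i^2\delta=e_{i+1}\delta$, and proves $(*)$.

For (a), cross the first chain, run $\Pi$, cross the second chain backward, and increment $b$.

For (b), apply $(*)$ to the first $j$ gadgets of either chain. The levels below $j$ are at rest whenever the walk emerges from them. Beyond them, $M$ consists of copies of $L_j(\cdot)$ and of edges that do not involve these levels. Each copy of $L_j(\delta)$ therefore acts as a single edge labeled $e_j\delta$. Outside these copies, the accumulated change in $y+\bar y$ depends only on the state. It is $e_j$ beyond the gadget $L_j(\delta_j)$ of either chain, except at the middle states of $Z(y)$ and $Z(\bar y)$, and it is $0$ elsewhere. In particular, it is $0$ at $s$.

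For (c), the walk must wind around the ring. By $(*)$, it connects the initial and accepting configurations of $\Pi$ by forward and backward steps of $\Pi$. In these two configurations the barred counters of level $k$ equal $e_k$. Each configuration has at most one successor and the accepting one has none, so every configuration connected to the accepting one leads to it. ■

### 3.4 MANY TIES FROM FEW WORLDS

We next construct $2^m$ cycles of ties on $O(m)$ worlds. Each cycle will carry one edge of $M$.

The *stages* are the integers modulo 12, and the *names* are the vectors $x\in\{-1,1\}^m$. A *profile* is an integer function $g$ on stages with $g(0)=0$ and $|g(j+1)-g(j)|\le1$. A *probe* is one of the functions $1$, $x_i$, $(1+x_i)/2$, $(1-x_i)/2$ on names. The set $W_0$ of *control worlds* consists of the pairs $(g,\tau)$ of a profile and a probe such that $g(j)\tau(x)\ge-1$ for all $j,x$. There are boundedly many profiles, so $|W_0|=O(m)$.

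Let $[j,x]\in\mathbb Z^{W_0}$ have coordinates $g(j)\tau(x)$. Thus $[0,x]=0$, and

$$t_{j,x}=[j+1,x]-[j,x]$$

is a cube vector. Let $\Lambda$ be the set of integer vectors in the real span of the $[j,x]$. Let $P$ consist of the vectors in $\Lambda$ whose coordinates are all at least $-1$.

**Lemma 3.8:** *(a) Every $v\in P$ is uniquely a sum of terms $\pm[j,x]$ with distinct nonzero stages. At most one term is positive and at most one is negative. If there is a negative term $-[j,x]$ with $j\ne\pm1$, then $v=[j\pm1,x]-[j,x]$.*

*(b) If $v,v',v+v'\in P$, then the terms of $v+v'$ are those of $v$ and $v'$, with opposite terms canceled.*

*(c) The cube vectors in $\Lambda$ are $0$ and the $\pm t_{j,x}$. No two nonzero ones add up to a nonzero one.*

*(d) There is a linear map $p$ from $\mathbb Z^{W_0}$ to tuples of integers that has kernel $\Lambda$ and is positive on every control world.*

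**Proof:** For $j\neq0$, let $\chi_j$ be the indicator of stage $j$, and put $\alpha_j(\tau)=v(\chi_j,\tau)$. Every $v\in\Lambda$ satisfies

$$v(g,\tau)=\sum_{j\ne0}g(j)\,\alpha_j(\tau),\tag{2}$$

and each $\alpha_j$ respects the linear relations among probes.

(a) The profiles $\pm\chi_j$ show that $\alpha_j(\tau)\in\{-1,0,1\}$. The probe $(1+x_i)/2$ shows that $\alpha_j(x_i)$ and $\alpha_j(1)$ have the same parity. Hence $\alpha_j$ is either zero or, up to sign, evaluation at a unique name. With (2), this gives the expression for $v$ and its uniqueness. The profiles $\mp(\chi_j+\chi_{j'})$, with the probe $1$, exclude two positive or two negative terms.

Suppose that $-[j,x]$ is a term and $j\neq\pm1$. Then $g(j')=\max(0,2-\mathrm{dist}(j,j'))$ is a profile, where distance is cyclic. With the probe $1$, it forces a positive term at stage $j\pm1$. With those probes $(1\pm x_i)/2$ that equal $1$ at $x$, it forces that term to have the name $x$.

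(b) At each stage the three values of $\alpha_j(1)$ cannot all be odd. So one of the three vectors has no term at that stage, and the terms of the other two agree or cancel.

(c) Apply (a) to $v$ and $-v$. The only possibility other than $0$ and $\pm t_{j,x}$ is $\pm([1,x]-[-1,x'])$, and this has coordinate $\pm2$ at $(\chi_1-\chi_{-1},1)$. For the second claim, every $t_{j,x}$ has an odd coordinate at the profile $j\bmod2$ with the probe $1$.

(d) Since $v(-\chi_j,\tau)=-\alpha_j(\tau)$, equation (2) can be written as a linear relation on $\Lambda$ with nonnegative coefficients, in which $v(g,\tau)$ has a positive coefficient. Adding these relations gives a strictly positive integer vector orthogonal to $\Lambda$. Use it as the first component of $p$, followed by an integer basis of the orthogonal complement. ■

### 3.5 THE LOWER BOUNDS

We now turn $M$ into a qualitative probability. The set $W_1$ of *data worlds* contains a world for each counter, a world $s$, and $O(\log|M|)$ pairs $(\beta_i,\bar\beta_i)$ of state bits. In every pair, one *unit* of the unbarred member is 3 copies of its world, and one unit of the barred member is 4 copies. A unit of $b$ is one copy. The state $s$ is coded by one copy of the world $s$. The other states get distinct codes, each consisting of one unit of $\beta_i$ or of $\bar\beta_i$ for every $i$.

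Choose $m=O(\log|M|)$ and map the names onto the edges of $M$. The edge named $x$ gives a *rule* $u_x\to u_x'$ on $\mathbb N^{W_1}$. Here $u_x$ is the code of its source plus the units it subtracts, and $u'_x$ is the code of its target plus the units it adds. All entries are at most 4.

Let $r$ be the linear map on $\mathbb Z^{W_1}$ with the following components, in this order:

- $4\beta_i+3\bar\beta_i+12s$, for each state bit;
- $4y+3\bar y$, for each pair of counters, by increasing level;
- $b$.

If a vector has entries in $[-2,2]$ and a component of $r$ vanishes on it, then the vector vanishes on every world in that component. This follows from divisibility by 3 and 4.

The cycle named $x$ will gradually collect $u_x$, exchange it for $u'_x$, and gradually release that. The amount held at stage $j$ is

$$h(j,x)=\begin{cases}\min(u_x,\,j-1)&1\le j\le5,\\ \min(u'_x,\,10-j)&6\le j\le10,\\ 0&j=0,11,\end{cases}$$

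with minima taken coordinatewise. For $v\in P$, let $h(v)$ be the signed sum of $h$ over the terms of $v$. The one exception is that $h(v)=0$ for the *middle vectors* $v=\pm t_{5,x}$. Then $h$ is odd on the cube vectors of $\Lambda$, and maps them to cube vectors.

Let $W=W_0\cup W_1$, and extend $p$ by zero on $W_1$. The cube vectors in its kernel are the pairs $(t,\Delta)$ of cube vectors with $t\in\Lambda$. Put

$$\psi(t,\Delta)=r(\Delta+h(t)).$$

By Lemma 3.8(c), the hypotheses of Lemma 3.1 hold. Let Pl be the resulting qualitative probability. It has $O(k+\log|\Pi|)$ worlds.

**Lemma 3.9:** *If $\Pi$ accepts with counters bounded by $e_k$, then Pl has an exact obstruction. If Pl has an obstruction, then $\Pi$ accepts and the obstruction has width at least $e_k$.*

**Proof:** For the first claim, start with one copy of every control world. If the data part contains $u_x$, add the vectors $(t_{j,x},-h(t_{j,x}))$ for $j=0,\dots,11$. Each is a cube vector on which $p$ and $\psi$ vanish, and all intermediate vectors are nonnegative. These are therefore exact moves. Together they apply the rule and restore the control part, and they can be reversed. By Lemma 3.7(a), exact moves lead from $W_0\cup\{s\}$ to the more plausible set $W_0\cup\{s,b\}$.

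For the second claim, take the moves given by an obstruction. They lead from $A$ to $B$, with $\mathrm{Pl}(A)<\mathrm{Pl}(B)$. No move increases $p$, and $p(B)\ge p(A)$, so every move preserves $p$. Each move thus adds a vector $(t,\Delta)$ with $t\in\Lambda$. Call $\epsilon=\Delta+h(t)$ its *error*. The entries of $\epsilon$ lie in $[-2,2]$, and $r(\epsilon)\le0$.

At any time, let $v$ be the current control part minus that of $A$, and let $\zeta\ge0$ be the current data part. Then $v\in P$. Call $c=\zeta+h(v)$ the *content*. The initial content $c_0$ has entries in $\{0,1\}$. If $c_1$ is the final content, then $c_1-c_0$ has entries in $[-2,2]$, and

$$r(c_1-c_0)=\psi(B-A)>0.\tag{3}$$

*Step 1: apart from its error, a move either leaves the content unchanged or applies a rule, forward or backward, whose input the content contains.*

The content changes by $\epsilon+\eta$, where $\eta=h(v+t)-h(v)-h(t)$. If one of $t$, $v$, $v+t$ is zero, then $\eta=0$. Assume that all three are nonzero.

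Neither $v$ nor $v+t$ is a middle vector. Indeed, by Lemma 3.8(a) and (b), a nonzero cube vector added to a middle vector must cancel one of its terms if the result is to stay in $P$. The result is then $0$, $\pm([7,x]-[5,x])$, or $\pm([6,x]-[4,x])$, and of these only $0$ is in $P$. Lemma 3.8(b) now gives $\eta=0$, unless $t$ is a middle vector.

Suppose that $t=t_{5,x}$. Then $\eta=u'_x-u_x$. If $v$ lacked the term $[5,x]$, then $v+t$ would have the term $-[5,x]$, and so would equal $[4,x]-[5,x]$. This would make $v=[4,x]-[6,x]$, which is not in $P$. So $v$ has the term $[5,x]$. If $v$ had a negative term at a stage other than $\pm1$, it would be $-[4,x]$, and then $v+t\notin P$. Hence $h(v)=u_x$ and $c=\zeta+u_x$. In the same way, $t=-t_{5,x}$ gives $\eta=u_x-u'_x$ and $c=\zeta+u'_x$.

*Step 2: every component $\rho$ of $r$, except the last, vanishes on all errors and on $c_1-c_0$.*

We proceed through the components in order. By the induction hypothesis and (3), we have $\rho(c_1-c_0)\ge0$, and $\rho(\epsilon)\le0$ for every error. It is therefore enough to show that the rules applied have no net effect on $\rho$.

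For the state components this is immediate, since every state code has weight 12. Let $\rho$ belong to a pair of level $j$. By induction, the errors and $c_1-c_0$ vanish on the state worlds and on the levels below $j$. On these worlds the content changes only by rules.

If $s\notin A$, the content never contains a state code, and no rule is applied. Otherwise, on these worlds, the content always consists of a state code, whole units of counters, and a fixed remainder of at most one copy of each paired world. A unit has at least three copies, so the remainder never enables a rule. The rules applied thus form a closed $j$-walk of $M$, and Lemma 3.7(b) completes the induction.

*Step 3: the conclusion.* By Step 2, no error increases $b$, while $c_1-c_0$ is positive at $b$. So the rules have a positive net effect on $b$. As in Step 2, they form a closed $(k+1)$-walk. By Lemma 3.7(c), $\Pi$ accepts, and just before some rule is applied the content has an entry of at least $4e_k$. By Step 1, $\zeta$ then has an entry of at least $4e_k-4\ge e_k$. The width is at least this large. ■

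**Proof of the lower bounds:** For Theorem 3.5(b), fix any accepting program $\Pi$. Then Pl has $O(k)$ worlds, and Lemma 3.9 applies for all large $k$.

For Theorem 3.6, take a language in PSPACE and an input of length $N$. The standard simulation of a tape by three counters [Fischer et al. 1968] gives a deterministic program of polynomial size, with counters bounded by $2^{N^{O(1)}}$, that accepts iff the input is not in the language. We can take $k=O(\log N)$. Then $|W|=O(\log N)$, so the whole ordering can be written down in polynomial time. If the input is in the language, Pl has an ordered sum. If not, it has no sum at all. ■

## 4 CONDITIONING

For the product, no computable bound of the kind in Theorem 3.5(a) can exist.

**Theorem 4.1:** *It is undecidable whether a given Cox space has a product. This remains so under the promise that the space either has no product, or has a product on $[0,1]$ under which $(0,1]$ is a group with identity $1$ and $0$ is absorbing.*

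We first put the word problem into a form that respects a linear order, and then realize that form by probability measures.

### 4.1 ORDERED TABLES

A *table* is a finite set of equations $ab=c$ between letters. A *solution* assigns elements of a semigroup to the letters so that the equations hold. A table is *ordered* if its letters are numbered $1,2,\dots$ by a bijection $\ell$ such that:

**T1.** For each equation $ab=c$, we have $\ell(c)>\ell(a)$ and $\ell(c)>\ell(b)$.

**T2.** For distinct equations $ab=c$ and $a'b'=c'$, if $\ell(a)\le\ell(a')$ and $\ell(b)\le\ell(b')$, then $\ell(c)<\ell(c')$.

By T2, an equation is determined by $(a,b)$, and also by $(b,c)$.

Fix a finitely presented group $G$ with unsolvable word problem [Novikov 1955; Boone 1959]. Choose a finite generating set $T$ of distinct nonidentity elements, closed under inverses. Choose finitely many nonempty *relators* over $T$, such that a word equals $1$ in $G$ iff it can be erased by inserting and deleting relators.

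**Lemma 4.2:** *From a nonempty word $w$ over $T$ we can compute an ordered table with the following properties. If $w=1$ in $G$, the table has no injective solution. If $w\neq1$, it has an injective solution by nonidentity elements of a group.*

**Proof:** We build a graph with *plain* edges and directed *marked* edges. A marked edge carries a letter $t\in T$ and a side, left or right. The graph has a base vertex $o$ and the following parts, which are otherwise disjoint:

- for each relator, a cycle through $o$ whose right-marked edges spell it;
- for each $t\in T$, a cycle through $o$ that follows a left-marked $t$ forward and then a right-marked $t$ backward;
- a path from $o$ to a vertex $f$ whose right-marked edges spell $w$.

We put two plain edges before and after every marked edge.

Give each vertex $q$ a rational number $\theta_q\in(0,1)$, with equal numbers at the ends of each marked edge. Each vertex has letters $U_q,V_q$, and each plain edge $e$ has a letter $Y_e$. The other letters are $T$ and two letters $S,S'$. The equations are as follows.

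- A plain edge $e$ between $q$ and $q'$, with $\theta_q<\theta_{q'}$, gives $U_qY_e=U_{q'}$ and $Y_eV_{q'}=V_q$.
- A right-marked $t$ from $q$ to $q'$ gives $V_qt=V_{q'}$. Here $U_q$ and $U_{q'}$ are the same letter.
- A left-marked $t$ from $q$ to $q'$ gives $tU_q=U_{q'}$. Here $V_q$ and $V_{q'}$ are the same letter.
- Finally, $U_oV_o=S$ and $U_fV_f=S'$.

Give $U_q$ the weight $\theta_q$, give $V_q$ the weight $1-\theta_q$, and give $Y_e$ the weight $\theta_{q'}-\theta_q$. Letters of $T$ have weight 0, and $S,S'$ have weight 1. Weights add in every equation. Choose the $\theta_q$ to avoid the finitely many accidental coincidences. Then distinct letters have equal weights only if both are in $T$, or they are $S$ and $S'$, or they are the two letters outside $T$ in the equation of a marked edge.

Number the letters by increasing weight, placing the right side of a marked equation after the other letter of the same weight. Then T1 holds. Distinct equations have distinct pairs of weights on their left sides, which gives T2.

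In any solution put $H_q=U_qV_q$. A plain edge gives $H_q=U_qY_eV_{q'}=H_{q'}$. A marked edge gives $H_qt=H_{q'}$ or $tH_q=H_{q'}$, according to its side. The cycles therefore show that $S=H_o$ commutes with $T$, and that $S\rho=S$ for each relator $\rho$. The path shows that $S'=Sw$. If $w=1$ in $G$, it follows that $S'=S$.

Suppose that $w\ne1$. We solve the table in $G$, letting $T$ stand for itself. The relations just listed define elements $H_q\in G$ consistently, with $H_o=1$ and $H_f=w$. At a vertex that is not the head of a marked edge, put $U_q=H_q$ and $V_q=1$. At a head, use the equation of the marked edge. Put $Y_e=U_q^{-1}U_{q'}$, $S=1$, and $S'=w$. All equations hold. Adding the weight as a second coordinate gives a solution in $G\times\mathbb Q$. Distinct letters of equal weight differ in $G$, and no letter is the identity. ■

### 4.2 FROM TABLES TO MEASURES

**Lemma 4.3:** *From an ordered table we can compute a Cox space with the following properties. If the space has a product, the table has an injective solution. If the table has an injective solution by nonidentity elements of a group, the space has a product of the kind described in Theorem 4.1.*

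**Proof:** As in Halpern's [1999] example, each equation gets a block of three worlds. Let $W$ be an initial segment of the positive integers, divided into consecutive blocks. If $i<j<k$ form the block of $ab=c$, put

$$\ell(i,j)=\ell(a),\qquad \ell(j,k)=\ell(b),\qquad \ell(i,k)=\ell(c).$$

Put $\ell(i,i)=0$. Call a pair $i<k$ *long* if it meets two blocks. Number the long pairs after all the letters, by increasing $k$ and, for equal $k$, by decreasing $i$.

*Step 1: two properties of $\ell$.* By T1 and the numbering,

(i) $\ell$ increases strictly under proper inclusion of intervals.

We claim also that, for $i\le j\le k$ and $i'\le j'\le k'$,

(ii) if $\ell(i,j)\le\ell(i',j')$ and $\ell(j,k)\le\ell(j',k')$, then $\ell(i,k)\le\ell(i',k')$, strictly if either hypothesis is strict.

If $i=j$ or $j=k$, this follows from (i). If $i<j<k$ form a block, it follows from T2, or from the fact that long pairs come last. Otherwise $(i,j)$ or $(j,k)$ is long, so both $(i,k)$ and $(i',k')$ are long. We are done if $k<k'$, so assume that $k'\le k$.

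If $(j,k)$ is long, then $k'=k$ and $j'\le j$. By (i), either $i'<i$ or the two triples coincide. If $(i,j)$ is long, then $j\le j'$. By (i), we get $j'=j$ and $k'=k$, and then $i'\le i$. In both cases (ii) follows.

*Step 2: the measures.* Work in the ordered field $\mathbb Q(\varepsilon_1,\varepsilon_2,\dots)$, where each indeterminate is positive and smaller than every positive element of the field generated by the earlier ones. Put $\varepsilon_0=1$ and $[k]=\{1,\dots,k\}$. Define a measure $\mu_k$ on $[k]$ by $\mu_k([i])=\varepsilon_{\ell(i,k)}$. By (i), every point has positive mass. Let

$$\mathrm{Pl}(A|C)=\frac{\mu_k(A\cap C)}{\mu_k(C)},\qquad k=\max C.$$

For nonempty $A\subseteq C$, this is within a factor of 2 of $\varepsilon_{\ell(\max A,\max C)}$. Thus a larger value of $\ell$ means a strictly smaller plausibility.

To verify INC, let $i,j,k$ and $i',j',k'$ be the maxima of the six sets. The hypotheses give $\ell(i,j)\ge\ell(i',j')$ and $\ell(j,k)\ge\ell(j',k')$. If either is strict, (ii) gives the strict conclusion.

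Otherwise put $\beta=\ell(j,k)=\ell(j',k')$. Consider the assignment $\alpha\mapsto\alpha^*$ that sends $\ell(u,j)$ to $\ell(u,k)$ for $u<j$, and $\ell(u,j')$ to $\ell(u,k')$ for $u<j'$. By (ii) it is well defined and strictly increasing, and by (i) we have $\alpha^*>\beta$. Each element $\varepsilon_{\alpha^*}/\varepsilon_\beta$ is therefore a positive infinitesimal over the field generated by the earlier such elements. So $\varepsilon_\alpha\mapsto\varepsilon_{\alpha^*}/\varepsilon_\beta$ extends to an order-preserving field embedding $\sigma$. It sends $\mu_j(X)$ to $\mu_k(X)/\varepsilon_\beta$ for $X\subseteq[j]$. Hence

$$\mathrm{Pl}(A|C)=\sigma(\mathrm{Pl}(A|B))\cdot \mathrm{Pl}(B|C).$$

The same equation, with the same $\sigma$, holds for the primed sets. INC follows.

Only finitely many comparisons of values and masses occur. Replacing the $\varepsilon$'s in turn by sufficiently small positive rationals preserves them all, and suitable rationals can be found by search. This gives a Cox space.

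*Step 3: from a product to a solution.* For the block of $ab=c$, the chain $[i]\subset[j]\subset[k]$ forces $\varepsilon_{\ell(a)}\otimes\varepsilon_{\ell(b)}=\varepsilon_{\ell(c)}$. So any product gives an injective solution.

*Step 4: which values coincide.* Let $\emptyset\ne A\subsetneq C$ and $k=\max C$. The polynomials $\mu_k(A)$ and $\mu_k(C)$ have degree at most one and are not proportional, and the second has constant term 1. Their ratio therefore determines both. For fixed $k$, they in turn determine $A$ and $C$.

For $k\neq k'$, the measures $\mu_k$ and $\mu_{k'}$ share at most one indeterminate. This is because long pairs have numbers of their own, and $(b,c)$ determines an equation. The coefficient of $\varepsilon_{\ell(i,k)}$ in $\mu_k(X)$ is nonzero exactly when $X$ separates $i$ from $i+1$. Consequently a value can be shared by distinct pairs $(A,C)$ only if $C=[k]$ and $A$ is $[i]$ or $[k]\setminus[i]$, with $i<k$ in one block. These values are $\varepsilon_{\ell(a)}$ and $1-\varepsilon_{\ell(a)}$, for the corresponding letter $a$.

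*Step 5: from a solution to a product.* Regard the letters as distinct nonidentity elements of a group. Freely adjoin a generator $\bar a$ for each letter $a$, and a generator $\xi$ for each block. For the block $i<j<k$ of $ab=c$, define $\gamma$ on a *family* of six sets:

| $X$ | $[k]$ | $[j]$ | $[i]$ | $\{k\}$ | $\{j,k\}$ | $\{j\}$ |
|---|---|---|---|---|---|---|
| $\gamma(X)$ | $\xi$ | $b\xi$ | $c\xi$ | $\bar b\xi$ | $\bar c\xi$ | $\bar ab\xi$ |

Every other nonempty set forms a family by itself, and $\gamma$ maps it to a further free generator. Call the resulting group $\Gamma$. For nonempty $A\subseteq C$, put

$$\iota(\mathrm{Pl}(A|C))=\gamma(A)\gamma(C)^{-1}.$$

Every occurrence of $\varepsilon_{\ell(a)}$ is sent to $a$, every occurrence of $1-\varepsilon_{\ell(a)}$ to $\bar a$, and $1$ to the identity. By Step 4, $\iota$ is well defined.

It is injective by the normal form for free products. The remaining proper inclusions within a family give $\bar ab$, $\bar ab\bar c^{-1}$, and $\bar b\bar c^{-1}$. Each of these determines its block and its two sets. If $A$ and $C$ lie in different families, then $\gamma(A)\gamma(C)^{-1}$ has the form $g\,\xi\,\xi'^{-1}g'^{-1}$ with $\xi\ne\xi'$. This determines the two families and the prefixes $g,g'$, and hence $A$ and $C$.

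Clearly $\iota(\mathrm{Pl}(A|B))\,\iota(\mathrm{Pl}(B|C))=\iota(\mathrm{Pl}(A|C))$. Extend $\iota$ to a bijection from $(0,1]$ onto the group $\Gamma\times\mathbb R$, pull back the group operation, and make $0$ absorbing. This is the required product. ■

Theorem 4.1 follows from Lemmas 4.2 and 4.3.

## 5 COMPARISON TO EARLIER WORK

The closest results are the counterexamples of Friedman and Halpern [1995] and Halpern [1999]. In these, associativity fails on three values, so the failure can be found by inspection. The example for $\oplus$ lies outside Fine's framework. Halpern's example for $\otimes$ has a commutative partial product, a feature that we do not claim for ours.

Much more is known about when a qualitative probability agrees with a probability measure. This is characterized by cancellation conditions [Kraft et al. 1959; Scott 1964], which Fritz and Leifer [2015] carry over to plausibility measures on test spaces. The associated logic is not finitely axiomatizable [Ibeling et al. 2023]. However, the question is a linear program, and Cramer's rule gives a violated condition with $2^{O(n\log n)}$ terms whenever there is one. Having a sum is a weaker property. Our results show that it is harder to decide, unless P = PSPACE, and that its obstructions can be far larger.

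For arbitrary finite partial operations, the link between embeddability and word problems is due to Evans [1953]. The doubly exponential behavior of commutative semigroups is due to Mayr and Meyer [1982], building on Lipton [1976]. Our upper bounds are direct applications of known theorems. The lower bounds do not follow in the same way, because the operations of a plausibility measure cannot be chosen freely. They must cover all events, and in our settings they must respect a total order strictly. The constructions of Sections 3.4, 3.5, and 4 show that these requirements do not tame them.

## 6 DISCUSSION

We have determined how much separates the limited associativity of Friedman and Halpern's theorems from total associativity. For the sum, one must exclude obstructions of doubly exponential width, even for qualitative probabilities. For the product, no decidable condition is both necessary and sufficient, even when the sum is ordinary addition.

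Some limits should be kept in mind. We have not tried to optimize the constants in Theorem 3.5, and our value of $c$ is very small. An ordered sum may use a partially ordered domain; we have not treated totally ordered extensions, such as those assumed by Weydert [1994]. Finally, the products in Theorem 4.1 need not be monotonic outside the pairs that the space itself supplies, and we make no claim about the problem in which monotonicity or commutativity is required everywhere.
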